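# Elastic-Mode Algorithms for Subanalytic MPECs with Generic Objectives: Strong Stationarity and Finite Termination without Linear Independence or Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu, Tseng, and Wright showed that, under MPEC-LICQ, feasible limits of inexact second-order points of the elastic-mode formulation are M-stationary, and that a method using exact second-order points terminates finitely. We replace MPEC-LICQ by the Guignard constraint qualification and a local error bound, with no assumption on the rank of the active gradients. Our results hold for twice continuously differentiable subanalytic data and almost every linear perturbation of the objective; the constraints are not perturbed. If the tolerances are $o(c^{-2})$ in the penalty parameter $c$ and curvature is tested on a numerical null space, every feasible accumulation point satisfying the two qualifications is strongly stationary. If the curvature tolerance also tends to zero, that point is a strict local minimizer. When the qualifications hold throughout the feasible set and the iterates and penalty values are bounded, the exact method terminates finitely and the inexact method raises its penalty parameter finitely often. Examples show that none of subanalyticity, genericity, the two qualifications, and the numerical null space can be omitted.

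**Key words.** Complementarity constraints, elastic mode, strong stationarity, Guignard constraint qualification, error bound, subanalytic functions.

**AMS subject classifications** 49M37, 65K05, 90C30, 90C33, 32B20

## 1. Introduction

Our subject is the following family of mathematical programs with equilibrium constraints (MPECs), indexed by a *tilt* $v\in\mathbb R^n$:

$$
\min_x\ f_v(x):=f(x)+v^Tx\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G^Tx\perp H^Tx\ge0. \tag{1}
$$

The columns $G_i,H_i$, $i=1,\dots,m$, are $2m$ distinct coordinate vectors. Throughout, $f$, $g$, and $h$ are twice continuously differentiable on $\mathbb R^n$ and have subanalytic graphs. This class contains all real-analytic data and all $C^2$ semialgebraic data.

Fix $\bar\zeta>0$, write $z=(x,\zeta)$, and put $\phi(z)=\zeta+(G^Tx)^T(H^Tx)$. For $c\ge1$, the elastic-mode formulation of (1) is

$$
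\begin{aligned}
\mathrm{PF}(v,c):\quad \min_z\ & f_v(x)+c\,\phi(z)\quad\text{subject to}\\
& g_i(x)+\zeta\ge0,\quad \zeta\pm h_i(x)\ge0\quad\text{for all } i,\\
& G^Tx\ge0,\quad H^Tx\ge0,\quad 0\le\zeta\le\bar\zeta .
\end{aligned}\tag{2}
$$

Anitescu, Tseng, and Wright [3] analyzed second-order points of (2) under the linear independence condition MPEC-LICQ. They proved finite termination for exact points [3, Theorem 4]. For inexact points they proved M-stationarity of feasible limits, and strong stationarity when the penalty parameter stays bounded [3, Theorems 5 and 7]. They left open when it does stay bounded.

MPEC-LICQ also underlies the second-order M-stationarity results of Scholtes [17], Hu and Ralph [10], and Andreani, Secchin, and Silva [2]. The first two obtain strong stationarity by adding upper-level strict complementarity. Birgin and Martínez [4] recently obtained strong stationarity under MPEC-LICQ for a modified augmented Lagrangian method, and showed that their theorem fails under MPEC-MFCQ. Wang and Biegler [20] obtain B-stationarity for a smoothing scheme under an additional second-order condition on its iterates.

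Other methods weaken the constraint qualification by treating the combinatorial structure directly. Jia et al. [12] keep the complementarity constraints in their subproblems and reach M-stationary points. Nurkanović and Leyffer [13] reach B-stationary points under MPEC-MFCQ by solving linear programs with complementarity constraints. Hu et al. [11] reach them for affine constraints by sampling branches.

We ask whether the smooth problem (2) can itself deliver strong stationarity without linear independence. MPEC-LICQ is generic when the constraints are perturbed [18], but such perturbations change the feasible set and destroy its structure. We perturb only the objective.

Our main result, Theorem 1, shows that for almost every $v$, MPEC-LICQ can be replaced by two of its consequences. One is a local error bound, which holds under MPEC-MFCQ and for all affine constraints. The other is the Guignard condition, the weakest qualification under which local minimizers are strongly stationary for all differentiable objectives [7, 8]. The limits are strongly stationary even when the penalty parameter diverges. In that case the infeasibility is at most a constant multiple of the subproblem tolerance.

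The theorems of [3] hold for every objective and all $C^2$ data, so they are not special cases of ours. Section 4 shows that, under our qualifications, no theorem of that generality is true. We also test curvature on a numerical null space, and we need feasibility, complementarity, and activity tolerances that are $o(c^{-2})$, where [3] uses a first-order tolerance that is $o(c^{-1})$. We do not know whether our exponent can be lowered. The gradient residual in $x$, on the other hand, may tend to zero arbitrarily slowly.

The formulation, the algorithms, and the idea of exploiting the negative curvature of $\phi$ are taken from [3], which builds on [17]. Generic tilts were studied by Spingarn and Rockafellar [19], and for semialgebraic problems by Drusvyatskiy, Ioffe, and Lewis [6]. Our passage from necessary to sufficient second-order conditions follows their ideas. The new step concerns the limit $c\to\infty$: differentiation with respect to $v$ supplies the test directions that [3] constructs from linear independence.

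Section 2 collects definitions. Section 3 proves the main theorem and applies it to the exact and inexact algorithms. Section 4 gives examples, and the appendix contains two lemmas on subanalytic families. We write $\|\cdot\|$ for the Euclidean norm and $K$ for a positive constant that may change from line to line.

## 2. Assumptions and Background

### 2.1. Stationarity and Constraint Qualifications

Let $\Omega$ be the feasible set of (1), and let $x^*\in\Omega$. Denote by $I_g,I_G,I_H$ the sets of indices at which $g(x^*)$, $G^Tx^*$, $H^Tx^*$ vanish. Let $D$ be the set of coordinates selected by $G_i$ or $H_i$ for the *biactive* indices $i\in I_G\cap I_H$. Put $P=\{x\mid G^Tx\ge0,\ H^Tx\ge0\}$ and

$$
\theta(x)=\max\{0,\ \max_i(-g_i(x)),\ \max_i|h_i(x)|\},
$$

$$
\mathrm{res}(x)=\theta(x)+\sum_{i\in I_G\setminus I_H}G_i^Tx+\sum_{i\in I_H\setminus I_G}H_i^Tx .
$$

The *relaxed feasible set* $X=\{x\in P\mid \mathrm{res}(x)=0\}$ contains all points of $\Omega$ near $x^*$. We list its constraints that are active at $x^*$ as follows:

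- $a_j(x)=0$, $j\in\mathcal E$, stands for $h(x)=0$, for $G_i^Tx=0$ with $i\in I_G\setminus I_H$, and for $H_i^Tx=0$ with $i\in I_H\setminus I_G$;
- $a_j(x)\ge0$, $j\in\mathcal I$, stands for $g_i(x)\ge0$ with $i\in I_g$, and for the bounds on the coordinates in $D$.

Define the linearized cone and the biactive quadratic form by

$$
\mathcal C=\{d\mid \nabla a_j(x^*)^Td=0,\ j\in\mathcal E;\ \ \nabla a_j(x^*)^Td\ge0,\ j\in\mathcal I\},
$$

$$
q(d)=\sum_{i\in I_G\cap I_H}(G_i^Td)(H_i^Td)=\tfrac12d^TQd,\qquad Q=Q^T.
$$

Since $Qx^*=0$, we have $q(x)=q(x-x^*)$.

**Definition 1.** *The point $x^*$ is* strongly stationary *if $\nabla f_v(x^*)^Td\ge0$ for all $d\in\mathcal C$. Equivalently, there is $\mu$ with*

$$
\nabla f_v(x^*)=\sum_{j\in\mathcal E\cup\mathcal I}\mu_j\nabla a_j(x^*),\qquad \mu_j\ge0\ \ (j\in\mathcal I). \tag{3}
$$

*It is* M-stationary *if (3) holds with the sign conditions on each biactive pair weakened to "both multipliers are positive or their product is zero." It satisfies the* strong second-order sufficient condition (SSOSC) *if, for some $\mu$ satisfying (3), the matrix $\nabla^2f(x^*)-\sum_j\mu_j\nabla^2a_j(x^*)$ is positive definite on*

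$$
\{d\mid \nabla a_j(x^*)^Td=0\ \text{ whenever } j\in\mathcal E \text{ or } \mu_j>0\}.
$$

The SSOSC implies the classical sufficient condition for minimizing $f_v$ over $X$. It therefore makes $x^*$ a strict local minimizer of (1), with quadratic growth.

For $J\subset D$, let $X_J=\{x\in X\mid x_j=0,\ j\in J\}$.

**Definition 2.** *The* MPEC error bound (MPEC-EB) *holds at $x^*$ if there is $\kappa>0$ such that, for every $J\subset D$ and all $x\in P$ near $x^*$,*

$$
\operatorname{dist}(x,X_J)\le\kappa\Big(\mathrm{res}(x)+\sum_{j\in J}x_j\Big).
$$

MPEC-EB holds for affine $g$ and $h$ by Hoffman's theorem [9]. It also holds if the system defining $X_D$ satisfies the Mangasarian–Fromovitz condition (this is MPEC-MFCQ) or the constant positive linear dependence condition. Each of these conditions passes to the systems defining the sets $X_J$, and each implies a local error bound [1, 15].

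**Definition 3.** *The* Guignard condition *holds at $x^*$ if the closed convex hull of the tangent cone to $\Omega$ at $x^*$ equals $\mathcal C$.*

This is the ordinary Guignard condition for (1) viewed as a nonlinear program, and MPEC-LICQ implies it [7]. The tangent cone lies in $\{d\in\mathcal C\mid q(d)=0\}$. That set is a finite union of polyhedral cones, so its convex hull is closed. The Guignard condition thus implies that

$$
\text{each } d\in\mathcal C \text{ is a finite sum of vectors } d^l\in\mathcal C \text{ with } q(d^l)=0. \tag{4}
$$

Under MPEC-EB the converse holds, because each such $d^l$ is tangent to a set $X_J\subset\Omega$.

### 2.2. Inexact Optimality Conditions for PF(v, c)

Write the constraints of (2) as $r_j(z)\ge0$. We call those involving $g$ or $h$ *elastic* and the others *bounds*. The Lagrangian is

$$
L(z,\lambda)=f_v(x)+c\,\phi(z)-\lambda^Tr(z).
$$

**Definition 4.** *Let $\epsilon,\delta,\gamma\ge0$. A point $z$ that satisfies the bounds is an* $\epsilon$-first-order point *of $\mathrm{PF}(v,c)$ if there is $\lambda\ge0$ such that*

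$$
\|\nabla_zL(z,\lambda)\|_\infty\le\epsilon,\qquad r_j(z)\ge-\epsilon\ \text{ for all } j,\qquad \lambda^Tr(z)\le\epsilon .
$$

*It is an* $(\epsilon,\delta,\gamma)$-second-order point *if, with the same $\lambda$, we have $u^T\nabla^2_{zz}L(z,\lambda)u\ge-\gamma\|u\|^2$ for every $u$ such that*

$$
|\nabla r_j(z)^Tu|\le\sqrt\delta\,\|u\|\quad\text{for all } j \text{ with } |r_j(z)|\le\delta. \tag{5}
$$

The choice $\epsilon=\delta=\gamma=0$ gives the *exact* second-order points of [3, Definition 6]. An $\epsilon$-first-order point in the sense of [3] is a $6\epsilon$-first-order point in ours.

The curvature test in [3, Definition 7] uses an exact null space where (5) uses a numerical one. Under MPEC-LICQ, or for affine constraints, the difference is immaterial near $(x^*,0)$. In those cases each subfamily of active gradients has constant rank. A unit vector satisfying (5) is then within $O(\sqrt\delta)$ of the exact null space, and the curvature bound changes only by $O(c\sqrt\delta)$. In general the difference matters; see Example 1(c).

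### 2.3. Subanalytic Data

We use *definable* to mean globally subanalytic. The restrictions of $f,g,h$ and their first two derivatives to any ball are definable. We need the following facts; see [5].

- Sets described by first-order formulas in definable data are definable.
- A definable set with empty interior has Lebesgue measure zero.
- A definable family of nonempty sets has a definable selection.
- A definable function on an open ball $V$ is $C^2$ and of constant sign (possibly zero) on a smaller ball. The same holds on $V\times(t_0,\infty)$ after shrinking $V$ and increasing $t_0$.
- A definable function of one variable $t$ is either zero for large $t$ or is given there by a convergent Puiseux series with leading term $at^p$, where $a\ne0$ and $p$ is rational.

## 3. Global Convergence Results

### 3.1. Estimates for Inexact First-Order Points

In this subsection $x^*\in\Omega$ is fixed and $v$ ranges over a bounded set. Constants do not depend on $c$, $\epsilon$, or $z$. The first estimate needs no constraint qualification.

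**Lemma 1.** *There is a ball $U$ centered at $x^*$ with the following property. If $\epsilon$ is sufficiently small and $z$ is an $\epsilon$-first-order point with $x\in U$, then the elastic multipliers sum to at most $2c$,*

$$
\sum_j|\lambda_jr_j(z)|\le Kc\epsilon, \tag{6}
$$

*and for every $y\in X\cap U$,*

$$
f_v(y)+cq(y)\ \ge\ f_v(x)+c\phi(z)-K\epsilon-Kc\|y-x\|^2. \tag{7}
$$

*Proof.* Choose $U$ so that $\theta\le\bar\zeta/4$ on it. Let $\Lambda$ be the sum of the elastic multipliers, and let $\pi^-,\pi^+$ be the multipliers of $\zeta\ge0$ and $\zeta\le\bar\zeta$. Definition 4 gives

$$
|c-\Lambda-\pi^-+\pi^+|\le\epsilon,\qquad \sum_j|\lambda_jr_j(z)|\le\epsilon+2\epsilon\Lambda .
$$

If $\zeta>\bar\zeta/2$, every elastic constraint has value at least $\bar\zeta/4$. Then $\lambda^Tr(z)\le\epsilon$ yields $\Lambda+\pi^-\le4\epsilon/\bar\zeta$, which contradicts $c\ge1$ for small $\epsilon$. Hence $\zeta\le\bar\zeta/2$ and $\pi^+\le2(\epsilon+2\epsilon\Lambda)/\bar\zeta$. From $\Lambda\le c+\epsilon+\pi^+$ we get $\Lambda\le2c$ for small $\epsilon$, and (6) follows.

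The function $L$ is affine in $\zeta$, with no mixed second derivatives, and $\|\nabla^2_{xx}L\|\le Kc$ on $U$. The point $(y,0)$ is feasible for (2), and $\phi(y,0)=q(y)$. Taylor's theorem gives

$$
f_v(y)+cq(y)\ge L((y,0),\lambda)\ge L(z,\lambda)-K\epsilon-Kc\|y-x\|^2 .
$$

Since $\lambda^Tr(z)\le\epsilon$, this proves (7). $\square$

**Lemma 2.** *Suppose that MPEC-EB holds at $x^*$. If $z$ is an $\epsilon$-first-order point and $\|x-x^*\|$, $\epsilon$, and $1/c$ are sufficiently small, then*

$$
\zeta+\mathrm{res}(x)\le K\epsilon,\qquad 0\le\phi(z)-q(x)\le K\epsilon,\qquad \phi(z)\le K(c^{-2}+\epsilon).
$$

*Proof.* Put $\sigma=\zeta+\mathrm{res}(x)-\theta(x)$. Then $\mathrm{res}(x)\le\sigma+\epsilon$. In a pair that is not biactive, one member stays bounded away from zero, so

$$
\sigma/K\le\phi(z)-q(x)\le K\sigma .
$$

Let $\bar x$ be a point of $X$ nearest to $x$. We have $\|\bar x-x\|\le\|x-x^*\|$, and MPEC-EB gives $\|\bar x-x\|\le\kappa(\sigma+\epsilon)$. Take $y=\bar x$ in (7) and divide by $c$. Since $\nabla q(x^*)=0$, we obtain

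$$
\sigma\le K\big(c^{-1}+\|x-x^*\|\big)(\sigma+\epsilon)+K\epsilon .
$$

Thus $\sigma\le K\epsilon$, which proves the first two estimates. It also gives $\|\bar x-x\|\le K\epsilon$. With $\bar q=q(\bar x)$, inequality (7) now implies

$$
\bar q-q(y)\le K\big(c^{-1}\|y-\bar x\|+\|y-\bar x\|^2+\epsilon\big),\qquad y\in X\cap U. \tag{8}
$$

It remains to show that $\bar q\le K(c^{-2}+\epsilon)$, and we may assume that $\bar q>0$. Let

$$
s=\max_{i\in I_G\cap I_H}\min\{G_i^T\bar x,\ H_i^T\bar x\},\qquad N=2+4m\kappa,
$$

so that $0<s^2\le\bar q$. Among the $2m+1$ disjoint intervals $(N^ls,N^{l+1}s]$, $l=0,\dots,2m$, there is one, say $(\rho,N\rho]$, that contains no $\bar x_j$ with $j\in D$. Put $J=\{j\in D\mid\bar x_j\le\rho\}$. By MPEC-EB there is $d$ with $\bar x+d\in X_J$ and

$$
\|d\|\le2m\kappa\rho\le N\rho/2,\qquad\text{so that}\qquad \|d\|\le K\sqrt{\bar q}.
$$

Each biactive pair has a coordinate $j\in J$, for which $d_j=-\bar x_j$. Its partner $l$ satisfies $d_l\le\bar x_l/2$, because either $l\in J$ or $\bar x_l>N\rho$. Hence $\bar x_ld_j+\bar x_jd_l\le-\bar x_j\bar x_l/2$. Summing over the pairs gives

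$$
\nabla q(\bar x)^Td\le-\bar q/2 .
$$

Let $\alpha\in(0,1]$. Both $\bar x$ and $\bar x+d$ lie in $X$, and the data are $C^2$. Therefore $\bar x+\alpha d\in P$ and $\mathrm{res}(\bar x+\alpha d)\le K\alpha\|d\|^2$. By MPEC-EB there is $y\in X$ with $\|y-\bar x-\alpha d\|\le K\alpha\bar q$. For this point,

$$
\|y-\bar x\|\le K\alpha\sqrt{\bar q},\qquad q(y)\le\bar q-\alpha\bar q\big(\tfrac12-K\|\bar x-x^*\|-K\alpha\big).
$$

All these points are within $O(\|x-x^*\|)$ of $x^*$, so (8) applies and yields

$$
\alpha\bar q\big(\tfrac12-K\|\bar x-x^*\|-K\alpha\big)\le K\alpha c^{-1}\sqrt{\bar q}+K\epsilon ,
$$

with $K$ independent of $\alpha$. Fix $\alpha$ and a neighborhood of $x^*$ for which the factor in parentheses is at least $1/4$. Then $\bar q\le K(c^{-1}\sqrt{\bar q}+\epsilon)$, and the result follows. $\square$

### 3.2. A Sequence of Inexact Second-Order Points

We now state the main result. If it failed for a set of tilts of positive measure, we could select second-order points depending smoothly on $v$ and $c$. We show that such points have the form $x^*+w/c+o(1/c)$, and that $q$ is positive semidefinite on the span of the smallest face of $\mathcal C$ containing $w$. The Guignard condition then leads to $w=0$.

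**Theorem 1.** *Let $f,g,h$ be $C^2$ and subanalytic. There is a set $\mathcal N\subset\mathbb R^n$ of measure zero, depending only on the problem data and $\bar\zeta$, with the following property. Let $v\notin\mathcal N$, and let $z^k=(x^k,\zeta_k)$ be an $(\epsilon_k,\delta_k,\gamma_k)$-second-order point of $\mathrm{PF}(v^k,c_k)$, where $\{c_k\}$ is nondecreasing, $\{\gamma_k\}$ is bounded, and*

$$
v^k\to v,\qquad c_k^2(\epsilon_k+\delta_k)\to0 .
$$

*Suppose that a subsequence $\{x^k\}_{k\in\mathcal S}$ converges to a point $x^*\in\Omega$ at which MPEC-EB and the Guignard condition hold. Then:*

*(a) $x^*$ is strongly stationary for (1).*

*(b) If $c_k\to\infty$, there is $K$ such that $\zeta_k+(G^Tx^k)^T(H^Tx^k)\le K\epsilon_k$ for all large $k\in\mathcal S$.*

*(c) If $\gamma_k\to0$, then $x^*$ satisfies the SSOSC and is a strict local minimizer of (1).*

*Proof.* **Step 1: the exceptional set.** Fix an integer $\nu$ and restrict $x$ and $x^*$ to the open ball of radius $\nu$ about the origin. Call $(v,z,\lambda,c,\epsilon,\delta,\gamma)$ *admissible* if $z$ is an $(\epsilon,\delta,\gamma)$-second-order point of $\mathrm{PF}(v,c)$ with multiplier $\lambda$. Call $x^*\in\Omega$ *regular* if MPEC-EB and the Guignard condition hold there.

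For $i=1,2,3$, let $B_i$ be the set of $v$ for which there are a point $x^*$ and a sequence of admissible tuples with $v^k\to v$, $x^k\to x^*$, and $M_i\to0$, where:

- for $B_1$, $x^*$ is regular but not strongly stationary, and $M_1=(1+\gamma)/c+c^2(\epsilon+\delta)$;
- for $B_2$, $x^*$ is regular, $\phi(z^k)>0$, and $M_2=M_1+\epsilon/\phi(z)$;
- for $B_3$, $x^*$ is strongly stationary but violates the SSOSC, and $M_3=c\epsilon+\delta+\gamma+c\phi(z)$.

All these conditions are definable. Let $\mathcal N$ be the union of the sets $B_i$ over $i$ and $\nu$. Steps 2–6 show that each $B_i$ has measure zero.

Suppose that some $B_i$ does not. Lemma 4 (see the appendix) gives a ball $V$, a definable map $x^*(v)$, and admissible tuples depending definably on $(v,t)$. They have the properties listed for $B_i$, with $x\to x^*(v)$ and $M_i\to0$ as $t\to\infty$. In cases $i=1,2$, the function $c(v,\cdot)$ tends to infinity, so it is eventually continuous and strictly increasing. In these cases we reparametrize so that $t=c$.

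We shrink $V$ finitely many times below. First we arrange that $x^*(v)$ is $C^2$ and that $I_g,I_G,I_H$, and hence $Q$, do not depend on $v$. Put $R=Dx^*(v)$. We also arrange that Lemma 3 applies to $c$, to $\phi(z)$, and to the components of $z$, $x-x^*$, $\lambda$, $r(z)$, and $\xi:=\nabla_zL(z,\lambda)$. All order symbols refer to $t\to\infty$ with $v$ fixed.

**Step 2: differentiating the optimality conditions.** Let a dot denote the derivative with respect to $v$ in a fixed direction $\eta$. By Lemma 3(i) and (6),

$$
\dot z=O(1),\qquad \dot\xi=O(\epsilon),\qquad \nabla r_j^T\dot z=\dot r_j=O(|r_j|),\qquad |\lambda_j\dot r_j|+|\dot\lambda_j\dot r_j|=O(c\epsilon). \tag{9}
$$

The same estimates hold when the dot is replaced by $t\,\partial_t$. The chain rule gives

$$
\dot\xi=\nabla^2_{zz}L\,\dot z+(\eta,0)+\dot c\,\nabla\phi-\sum_j\dot\lambda_j\nabla r_j .
$$

Suppose that $\sqrt\delta=o(\|\dot z\|)$. If $|r_j|\le\delta$, then $|\nabla r_j^T\dot z|\le K\delta$ by (9), so $u=\dot z$ satisfies (5) for large $t$. Taking the inner product of the last display with $\dot z$, we conclude that

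$$
\sqrt\delta=o(\|\dot z\|)\quad\Longrightarrow\quad \eta^T\dot x\le\gamma\|\dot z\|^2-\dot c\,\dot\phi+O(c\epsilon). \tag{10}
$$

**Step 3: the scale of the iterates.** In Steps 3–5 we have $i\in\{1,2\}$ and $t=c$, so that $\dot c=0$. Put

$$
\psi(v,c)=f_v(x)+c\phi(z),\qquad \psi^*(v)=f_v(x^*(v)),\qquad E=\psi-\psi^* .
$$

Lemma 2 shows that $E\to0$. Shrink $V$ so that Lemma 3 applies to $E$. Since $\nabla_z(f_v+c\phi)=\xi+\sum_j\lambda_j\nabla r_j$, the chain rule and (9) give

$$
\nabla_v\psi=x+O(c\epsilon),\qquad c\,\partial_c\psi=c\phi+O(c\epsilon).
$$

Lemma 3(i) gives $\nabla_vE\to0$, and therefore $\nabla\psi^*=x^*$. In particular, $R$ is symmetric, and

$$
\nabla_vE=x-x^*+O(c\epsilon),\qquad c\,\partial_cE=c\phi+O(c\epsilon). \tag{11}
$$

By Lemma 3(ii), $E=O(c\phi+c\epsilon)$. Lemma 3(i), Lemma 2, and $c^2\epsilon\to0$ then yield

$$
\|x-x^*\|+|E|=O(c\phi+c\epsilon)=O(1/c). \tag{12}
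$$

By Lemma 3(iii), the limits $e(v)=\lim cE$ and $w(v)=\lim c(x-x^*)$ exist and are $C^2$. Moreover, $c\nabla_vE\to\nabla e$ and $c^2\partial_cE\to-e$. Lemma 2 gives $c^2\phi\to q(w)$. Multiplying (11) by $c$ and taking limits, we find

$$
w=\nabla e,\qquad e=-q(w). \tag{13}
$$

Finally, $w\in\mathcal C$, because $x\in P$ and $\mathrm{res}(x)=O(\epsilon)=o(1/c)$.

**Step 4: the limiting quadratic program.** Write $b=\nabla f_v(x^*)$ and let $d\in\mathcal C$. For large $c$ we have $x^*+d/c\in P$ and $\mathrm{res}(x^*+d/c)=O(c^{-2})$. So MPEC-EB provides $y=x^*+d/c+O(c^{-2})$ in $X$. Insert $y$ in (7), subtract $f_v(x^*)$ from both sides, and multiply by $c$. In the limit,

$$
b^Td+q(d)\ge b^Tw+q(w)-K\|d-w\|^2\qquad\text{for all } d\in\mathcal C .
$$

Since $\mathcal C$ is convex, it follows that $(b+Qw)^T(d-w)\ge0$ on $\mathcal C$. Linear programming duality then gives multipliers $\mu_j$ with

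$$
\nabla f(x^*)+v+Qw=\sum_{j\in\mathcal J}\mu_j\nabla a_j(x^*),\qquad \mathcal J=\{j\in\mathcal E\cup\mathcal I\mid\nabla a_j(x^*)^Tw=0\}. \tag{14}
$$

Select $\mu(v)$ definably, and shrink $V$ so that $\mathcal J$ is constant and $\mu$ is $C^1$. We claim that

$$
q(u)\ge0\quad\text{for all } u\in Z:=\{u\in\mathbb R^n\mid\nabla a_j(x^*)^Tu=0,\ j\in\mathcal J\}. \tag{15}
$$

Fix $v\in V$ and $u\in Z$, and differentiate in the direction $\eta=Qu$. From $Qx^*(v)\equiv0$ we get $QR=0$. By symmetry $RQ=0$, and so $\dot x^*=0$. Differentiation of (14) therefore gives

$$
\eta+Q\dot w=\sum_{j\in\mathcal J}\dot\mu_j\nabla a_j(x^*).
$$

Taking the inner product with $u$, we obtain $2q(u)=-\eta^T\dot w$.

If $\dot w=0$, there is nothing more to prove. Otherwise, Lemma 3(iii) gives $c\dot x\to\dot w$, while $\dot\zeta=O(\zeta)=O(\epsilon)$. Hence $c\|\dot z\|\to\|\dot w\|>0$. Since $c\sqrt\delta\to0$, implication (10) applies and gives

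$$
\eta^T(c\dot x)\le(\gamma/c)\,\|c\dot z\|^2+O(c^2\epsilon).
$$

The right-hand side tends to zero. Thus $\eta^T\dot w\le0$, which proves (15).

**Step 5: the sets $B_1$ and $B_2$.** By (4), $w=\sum_lw^l$ with $w^l\in\mathcal C$ and $q(w^l)=0$. For $j\in\mathcal J$, the numbers $\nabla a_j(x^*)^Tw^l$ are nonnegative and sum to zero, so each $w^l$ lies in $Z$. The zeros of a positive semidefinite form constitute a subspace, so (15) implies $q(w)=0$. This holds for every $v\in V$. By (13), $e\equiv0$ and hence $w\equiv0$.

Step 4 now shows that $b^Td\ge0$ on $\mathcal C$, so $x^*$ is strongly stationary. This is a contradiction if $i=1$.

If $i=2$, then $\phi>0$ and $\epsilon=o(\phi)$. Lemma 2 and (12) give

$$
\phi\le q(x-x^*)+K\epsilon\le Kc^2\phi^2+o(\phi).
$$

Hence $c^2\phi$ is bounded away from zero, which contradicts $c^2\phi\to q(w)=0$.

**Step 6: the set $B_3$.** Let $i=3$. For any direction $\eta$, Lemma 3 gives $\dot z\to(R\eta,0)$ and $\dot c\,\dot\phi=O(c\phi)\to0$. If $R\eta\ne0$, we may apply (10) and take limits. Thus

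$$
\eta^TR\eta\le0\quad\text{for all }\eta. \tag{16}
$$

Select multipliers $\mu(v)$ satisfying (3) definably. Shrink $V$ so that they are $C^1$ and of constant sign. Put

$$
\mathcal J_+=\mathcal E\cup\{j\in\mathcal I\mid\mu_j>0\},\qquad W=\nabla^2f(x^*)-\sum_j\mu_j\nabla^2a_j(x^*).
$$

Differentiating (3) and the identities $a_j(x^*(v))=0$ gives

$$
WR+I=\sum_{j\in\mathcal J_+}\nabla a_j(x^*)\nabla\mu_j^T,\qquad \nabla a_j(x^*)^TR=0 .
$$

It follows that $R^TWR=-R^T$. Hence $R$ is symmetric, and it is negative semidefinite by (16).

If $\nabla a_j(x^*)^Td=0$ for all $j\in\mathcal J_+$, then $d^T(WR+I)=0$, that is, $d=-RWd$. Consequently

$$
d^TWd=-(Wd)^TR(Wd)\ge0 .
$$

Equality forces $RWd=0$, and so $d=0$. Thus the SSOSC holds, a contradiction.

**Step 7: conclusion.** Let $v\notin\mathcal N$, and consider the subsequence in the statement. If $c_k\to\infty$, failure of (a) would place $v$ in some $B_1$. Failure of (b) would give a further subsequence with $\phi(z^k)>0$ and $\epsilon_k/\phi(z^k)\to0$, placing $v$ in some $B_2$. So (a) and (b) hold, and $c_k\phi(z^k)\to0$ along $\mathcal S$.

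If $\{c_k\}$ is bounded, then (7) with $y=x^*$ gives $c_k\phi(z^k)\to0$ along $\mathcal S$. By Lemma 1, the elastic multipliers and the multiplier of $\zeta\le\bar\zeta$ are bounded. The others are then bounded as well, because they multiply distinct coordinate vectors in $\nabla_zL$. Taking limits shows that $(x^*,0)$ is an exact first-order point of $\mathrm{PF}(v,\lim c_k)$. For $d\in\mathcal C$, the vector $(d,0)$ is orthogonal to $\nabla\phi(x^*,0)$ and has nonnegative inner product with every active $\nabla r_j$. Hence $\nabla f_v(x^*)^Td\ge0$, which is (a).

In either case, if $\gamma_k\to0$ then $M_3\to0$ along $\mathcal S$. Since $v$ lies in no $B_3$, (c) follows. $\square$

Allowing $v^k\ne v$ has a useful consequence. A residual in $\nabla_xL$ can be absorbed into the tilt without changing the Hessian, so it need only tend to zero. If all the other first-order conditions hold exactly and $c_k\to\infty$, part (b) gives *exact* feasibility of $x^k$ for large $k\in\mathcal S$, although the subproblems are solved inexactly.

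### 3.3. A Sequence of Exact Second-Order Points

With dependent active gradients, a local minimizer of (2) need not be a second-order point. We first check that this difficulty is exceptional.

**Proposition 1.** *Fix $c\ge1$. For almost every $v$, each local minimizer of $\mathrm{PF}(v,c)$ with $\zeta<\bar\zeta$ is an exact second-order point.*

*Proof.* The Mangasarian–Fromovitz condition holds at such a minimizer: increase all complementarity variables, and increase $\zeta$ sufficiently faster. So multipliers exist.

If the claim fails, definable selection gives a ball of tilts and $C^2$ maps $z(v),\lambda(v)$ on it, with constant active set, such that each $z(v)$ is a local minimizer that violates the curvature condition. Put $R=Dx(v)$ and $W=\nabla^2_{xx}L$. The curve $s\mapsto z(v+s\eta)$ is feasible, and $L(\cdot,\lambda(v))$ equals the objective along it. Local minimality gives $R^TWR\succeq0$.

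Differentiating $\nabla_zL=0$ shows that $d^T(WR+I)=0$ whenever $u=(d,u_\zeta)$ is orthogonal to the active gradients. The columns of $Dz(v)$ are such vectors, so $R$ is symmetric as in Step 6. Thus $d=-RWd$ lies in the range of $R$. Therefore $u^T\nabla^2_{zz}L\,u=d^TWd\ge0$, a contradiction. $\square$

For global statements we use the following assumption.

**Assumption 1.** *(a) MPEC-EB and the Guignard condition hold at every point of $\Omega$. (b) The sequence $\{x^k\}$ is bounded, and $\{f_v(x^k)+c_k\phi(z^k)\}$ is bounded above.*

As observed in [3, Section 3.1], the upper bound in (b) holds when each subproblem is solved by a descent method started at $(x^0,0)$ for a fixed $x^0\in\Omega$. Under (b), $c_k\to\infty$ implies $\phi(z^k)\to0$. If also $\epsilon_k\to0$, every accumulation point of $\{x^k\}$ is then feasible.

**Corollary 1.** *Let $v\notin\mathcal N$ and $c_k\uparrow\infty$, and let $z^k$ be exact second-order points of $\mathrm{PF}(v,c_k)$. If Assumption 1 holds, then for all large $k$ we have $\phi(z^k)=0$, and $x^k$ is a strongly stationary strict local minimizer of (1). In particular, Algorithm Elastic-Exact of [3], which stops as soon as $\phi(z^k)=0$, terminates finitely at such a point.*

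*Proof.* If $\phi(z^k)>0$ infinitely often, the corresponding $x^k$ have a feasible accumulation point. This contradicts Theorem 1(b) with $\epsilon_k=0$. Whenever $\phi(z^k)=0$, apply Theorem 1(a),(c) to the constant sequence that repeats $z^k$ and $c_k$. $\square$

Random tilts give a conclusion for *every* $C^2$ subanalytic objective.

**Corollary 2.** *Let $v^1,v^2,\dots$ be random vectors, each with a density, such that $v^i\to0$. Run Algorithm Elastic-Exact for each tilt $v^i$, and suppose that Assumption 1 holds for each run. With probability one, every run terminates at some $y^i\in\Omega$, and every accumulation point of $\{y^i\}$ is M-stationary for (1) with $v=0$.*

*Proof.* Almost surely no $v^i$ lies in $\mathcal N$, so each $y^i$ exists and is a local minimizer for its tilt. Pass to a subsequence with $y^i\to x^*$, and let $\Gamma=\{x\mid0\le G^Tx\perp H^Tx\ge0\}$.

For $x\in\Gamma$ near $x^*$, MPEC-EB with $J=\{j\in D\mid x_j=0\}$ gives $\operatorname{dist}(x,\Omega)\le\kappa\theta(x)$. Hence, for large $i$, the point $y^i$ locally minimizes $f_{v^i}+K\theta$ over $\Gamma$, with $K$ independent of $i$. The Fermat and sum rules for limiting subgradients [16] give

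$$
0\in\nabla f(y^i)+v^i+K\partial\theta(y^i)+N_\Gamma(y^i).
$$

Both set-valued maps have closed graphs, and $\partial\theta$ is locally bounded. So $0\in\nabla f(x^*)+K\partial\theta(x^*)+N_\Gamma(x^*)$. Here $\partial\theta(x^*)$ is the convex hull of $0$, the vectors $-\nabla g_i(x^*)$ with $i\in I_g$, and the vectors $\pm\nabla h_i(x^*)$. The limiting normal cone $N_\Gamma(x^*)$ imposes the sign conditions of M-stationarity. $\square$

### 3.4. An Algorithm with a Bounded Penalty Parameter

The following is Algorithm Elastic-Inexact of [3], with Definition 4 as the stopping test for the subproblems and with additional restrictions on the tolerances.

**Algorithm Elastic-Inexact**

Fix $c_0\ge1$, $M_c>1$, and $M_\epsilon>M_c^2$. Fix tolerances $\epsilon_k,\delta_k\in[0,M_\epsilon^{-k}]$, a bounded sequence $\gamma_k\ge0$, and positive $\omega_k\to0$ with $\epsilon_k/\omega_k\to0$. For $k=0,1,2,\dots$:

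1. Compute an $(\epsilon_k,\delta_k,\gamma_k)$-second-order point $z^k$ of $\mathrm{PF}(v,c_k)$.
2. If $\phi(z^k)\ge\omega_k$, put $c_{k+1}=M_cc_k$. Otherwise put $c_{k+1}=c_k$.

The next result gives sufficient conditions of the kind requested at the end of [3, Section 3.5].

**Theorem 2.** *Let $v\notin\mathcal N$, and suppose that Assumption 1 holds for the iterates of Algorithm Elastic-Inexact. Then $c_k$ is increased only finitely often, and every accumulation point of $\{x^k\}$ is feasible and strongly stationary for (1). If $\gamma_k\to0$, every accumulation point is a strict local minimizer satisfying the SSOSC.*

*Proof.* Since $c_k\le c_0M_c^k$, we have $c_k^2(\epsilon_k+\delta_k)\to0$. Suppose that $c_k$ is increased infinitely often. Then $c_k\to\infty$, and the iterates at which an increase occurs have a subsequence converging to a point of $\Omega$. Along that subsequence, Theorem 1(b) eventually gives $\phi(z^k)\le K\epsilon_k<\omega_k$. This contradicts the update rule.

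Hence $\phi(z^k)<\omega_k$ for all large $k$, and every accumulation point is feasible. The remaining claims follow from Theorem 1(a),(c). $\square$

## 4. Discussion and Examples

### 4.1. Separated Constraints

Suppose that the variables split as $x=(x',x'')$, that $G$ selects coordinates of $x'$ and $H$ selects coordinates of $x''$, and that each component of $g$ and $h$ depends on only one block. Then $\mathcal C$ is a product of two cones, and $d=(d',0)+(0,d'')$ is a decomposition of the form (4). For such problems, MPEC-EB is the only qualification that Theorem 1 requires.

One instance is the optimality-condition form of a bilevel program whose lower level is a linear program and whose upper-level variables enter the lower level only through its right-hand side, possibly nonlinearly. The upper-level and primal variables form one block, and the dual variables form the other. If all constraints are affine, both qualifications hold at every feasible point, however degenerate the lower level is.

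### 4.2. Examples

In the examples, $\|v\|<1/10$, $c$ is large, and $\zeta=0$.

**Example 1.** Consider

$$
\min\ -2x_1-2x_2+x_3+v^Tx\quad\text{subject to}\quad x_3\pm\chi(x)\ge0,\quad 0\le x_1\perp x_2\ge0 .
$$

In each case below, $\chi(0)=0$ and $\nabla\chi(0)$ is either $0$ or $(1,-1,0)$. Hence MPEC-MFCQ, and with it MPEC-EB, holds at the origin. If the equation in (3) holds there with nonnegative multipliers for the two general constraints, both biactive multipliers are negative. So the origin is not M-stationary. When $\nabla\chi(0)=0$, we have $\mathcal C=\mathbb R^3_+$ and the Guignard condition holds.

Give both elastic constraints the multiplier $(1+v_3)/2$, and give $\zeta\ge0$ the multiplier $c-1-v_3$. Then $\chi$ cancels from $L$, the Hessian form is $2cu_1u_2$, and $\nabla_zL$ vanishes at

$$
\hat x(c)=\big((2-v_2)/c,\ (2-v_1)/c,\ 0\big).
$$

Thus $\hat x(c)$ is an exact second-order point whenever $\chi(\hat x(c))=0$ and the active gradients force $u_1=u_2$. Note that $\hat x(c)\to0$.

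(a) *The exceptional set is needed.* Let $\chi=x_1^2-x_2^2$. For $v=0$, the point $\hat x(c)$ is an exact second-order point for all large $c$, so $0\in\mathcal N$. Yet Assumption 1(a) holds, and Theorem 1 applies for almost every $v$. The two constraint gradients coincide at the origin and are independent at $\hat x(c)$, so neither MPEC-LICQ nor the constant rank condition holds at the origin.

(b) *Subanalyticity cannot be replaced by smoothness.* Let $s=x_1-x_2$ and $\chi=e^{-1/s^2}\sin(1/s)$, with $\chi=0$ at $s=0$. This function is $C^\infty$. For every $v$ with $v_1\ne v_2$, the choice $c_k=k\pi|v_1-v_2|$ makes $\hat x(c_k)$ an exact second-order point for all large $k$.

(c) *The tolerance in (5) is needed.* Let $\chi=x_3(x_1-x_2)$ and $x=\hat x(c)+(0,0,\alpha)$, with $\alpha>0$ arbitrarily small. This is a $2\alpha$-first-order point, and both elastic constraints have values in $[0,2\alpha]$. The exact null space of their gradients and the gradient of $\zeta\ge0$ is spanned by $(1,1,0,0)$, along which the curvature is positive. With an exact null space in (5), Theorem 1 would therefore fail for all small $v$, however rapidly $\epsilon=\delta=2\alpha$ tends to zero.

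(d) *The Guignard condition is needed.* Let $\chi=x_1-x_2$. The constraints are affine, but $(1,1,0)$ spans an extreme ray of $\mathcal C$, so (4) fails. For every small $v$, the point with $x_1=x_2=(4-v_1-v_2)/(2c)$ and $x_3=0$ is an exact second-order point. Its elastic multipliers satisfy $\lambda_1+\lambda_2=1+v_3$ and $\lambda_1-\lambda_2=(v_1-v_2)/2$.

**Example 2.** This example shows that error bounds for $X$ and for the individual branches of $\Omega$ are not enough. Consider

$$
\min\ -x_3+v^Tx\quad\text{subject to}\quad x_1+3x_2\ge4x_3^2,\quad 3x_1+x_2\ge4x_3^2,\quad 0\le x_1\perp x_2\ge0 .
$$

At the origin, $\mathcal C=\mathbb R^2_+\times\mathbb R$ and the Guignard condition holds. The bound in Definition 2 holds for every $J$ except $J=\{1,2\}$.

Let $s>0$ solve $4cs^3+2(v_1+v_2)s=1-v_3$, so that $s$ has order $c^{-1/3}$. Then $x=(s^2,s^2,s)$ is a first-order point. Its elastic multipliers are positive, have order $c^{1/3}$, and are determined by

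$$
\lambda_1+3\lambda_2=v_1+cs^2,\qquad 3\lambda_1+\lambda_2=v_2+cs^2 .
$$

The null space of the active gradients is spanned by $(2s,2s,1,0)$. The Hessian form $2cu_1u_2+8(\lambda_1+\lambda_2)u_3^2$ is positive on this vector. Thus, for every small $v$, exact second-order points converge to the origin, where the equation in (3) has no solution even with multipliers of arbitrary sign.

## A. Two Technical Lemmas

The first lemma is a weak form of Pawłucki's Puiseux theorem with parameters [14]. We derive it from the facts in Subsection 2.3.

**Lemma 3.** *Let $F$ be a definable function on $V\times(t_0,\infty)$, where $V$ is an open ball. After shrinking $V$ and increasing $t_0$, the function $F$ is $C^2$, and the following hold for each fixed $v\in V$ as $t\to\infty$.*

*(i) $\|\nabla_vF\|+t|\partial_tF|=O(|F|)$.*

*(ii) If $F\to0$, then $F=O(t|\partial_tF|)$.*

*(iii) If $s\in\{0,1\}$ and $t^sF$ is bounded, then $t^sF$ converges on $V$ to a $C^2$ function $F_0$. Moreover, $t^s\nabla_vF\to\nabla F_0$ and $t^{s+1}\partial_tF\to-sF_0$.*

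*Proof.* We may assume that $F$ is $C^2$ and of constant sign. The case $F\equiv0$ is trivial. Otherwise $F(v,t)\sim a(v)t^{p(v)}$, with $a(v)\ne0$ and $p(v)$ rational. The countably many level sets of $p$ are definable and cover $V$. One of them has positive measure and therefore contains a ball. We may thus assume that $p$ is constant and that $a$ is $C^2$. Termwise differentiation of the Puiseux series gives

$$
t^{1-p}\partial_tF\to pa .
$$

Put $\hat F=t^{-p}F$. After further shrinking, each $\partial_t\partial_{v_i}\hat F$ has constant sign. Hence $\partial_{v_i}\hat F$ converges monotonically to a definable function $b_i$ with values in $[-\infty,\infty]$. We may assume that $b_i$ is either finite and continuous, or identically $+\infty$, or identically $-\infty$. Let $\mathbf e_i$ be the $i$th coordinate vector. Monotone convergence on short segments gives

$$
a(v+\alpha\mathbf e_i)-a(v)=\int_0^\alpha b_i(v+\tau\mathbf e_i)\,d\tau .
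$$

So $b_i=\partial_{v_i}a$, that is, $t^{-p}\nabla_vF\to\nabla a$.

These limits give (i). If $F\to0$, then $p<0$, which gives (ii). If $t^sF$ is bounded, then $p\le-s$, and (iii) holds with $F_0=a$ when $p=-s$ and with $F_0=0$ when $p<-s$. $\square$

**Lemma 4.** *Let $\mathcal A$ be a definable set of triples $(v,x,y)$, let $M:\mathcal A\to[0,\infty)$ be definable, and let $\Pi$ be a definable set of pairs $(v,x^*)$. Let $B$ be the set of $v$ for which there are $x^*$ with $(v,x^*)\in\Pi$ and points $(v^k,x^k,y^k)\in\mathcal A$ satisfying*

$$
v^k\to v,\qquad x^k\to x^*,\qquad M(v^k,x^k,y^k)\to0 .
$$

*If $B$ does not have measure zero, there are an open ball $V$ and definable maps $x^*(v)$, $x(v,t)$, $y(v,t)$ such that, for all $v\in V$ and $t>1$,*

$$
(v,x^*(v))\in\Pi,\qquad (v,x,y)\in\mathcal A,\qquad \|x-x^*(v)\|+M(v,x,y)\le1/t .
$$

*Proof.* The set $B$ is definable, so it contains a ball $V$. Select a corresponding point $x^*(v)$ definably, and put

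$$
\Delta(v)=\min\Big\{1,\ \inf_{(x,y):\,(v,x,y)\in\mathcal A}\big(\|x-x^*(v)\|+M(v,x,y)\big)\Big\}.
$$

Shrink $V$ so that $x^*$ and $\Delta$ are continuous. For $v\in V$, take a sequence as in the definition of $B$, with $x^k\to x^*(v)$. Continuity of $x^*$ gives $\Delta(v^k)\to0$, and continuity of $\Delta$ gives $\Delta(v)=0$. The required pairs $(x,y)$ therefore exist for every $v\in V$ and $t>1$, and they can be selected definably. $\square$
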